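\documentclass[twocolumn]{autart}
\usepackage{savesym}
\savesymbol{AND}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{cite}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\card}{card}
\newcommand{\NN}{\mathcal{N}}
\renewcommand{\SS}{\mathcal{S}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\Reg}{\textup{\texttt{R}}^{\textup{d}}}
\newcommand{\Ssp}{S^{\textup{sp}}}
\newcommand{\So}{S^{\circ}}

\begin{document}

\begin{frontmatter}

\title{The Cube-Root Threshold for Offline and Real-Time Network Reconfiguration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how well the resistive losses of a radially operated distribution network can be minimized in polynomial time. For $n$ buses with nonnegative loads and line resistances within a factor $\kappa$ of each other, we give the backbone rounding algorithm (\texttt{BRA}), a deterministic $O((n\kappa)^{1/3}\log^{4/3}n)$-approximation. For uniform resistances, the best previous ratio was $O(\sqrt n)$ and the best lower bound was APX-hardness. We prove that our exponent is optimal for every $\kappa=n^\gamma$, $0\le\gamma\le2$, unless $\mathrm{P}=\mathrm{NP}$, even on planar networks with one feeder. The same exponent is the threshold for sublinear dynamic $\alpha$-regret when the loads vary slowly. When only the round optima vary slowly, the threshold can be strictly larger. With uniform resistances, $\alpha=n^{1/2-\epsilon}$ is unattainable unless $\mathrm{NP}=\mathrm{RP}$, even if one tree of depth three is optimal in every round. Finally, we construct a load-oblivious tree (\texttt{LOT}) which matches the exponent $1/2$ against optima of depth $n^{o(1)}$ and is within a factor $O(n^{2/3}\log^{3/2}n)$ of optimal for all loads.
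\end{abstract}

\end{frontmatter}

\section{Introduction}
In online optimization, a decision is implemented before the round's objective function is revealed. In dynamic settings, it is compared to the round optimum, and the total excess loss is bounded in terms of how much the problem changes over time~\cite{zinkevich}. When the round problem is NP-hard, the optimum is multiplied by an approximation factor $\alpha$~\cite{kkl,jegelka}. A regret bound is then only as informative as this factor.

Real-time reconfiguration of electric distribution networks is a problem of this kind. The operator opens and closes switches so that the active lines form a spanning tree. The loss on a line is its resistance times the square of the load it carries. Lesage-Landry and Pallage~\cite{llp} studied this problem as an application of online dynamic submodular optimization. Their goal is to perform online as well as an offline approximation algorithm that is run in every round. Their greedy algorithm needs a tractable surrogate within a factor $\beta$ of the objective, and its regret depends on the variation of the surrogate's minimizers. For reconfiguration, they use a spanning tree heuristic~\cite{ahmadi} and do not establish such a factor.

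This leaves two questions. What is the best factor for the losses themselves? Can it be kept online if the true round optima, rather than those of a surrogate, vary slowly? For uniform resistances, we show that the best factor is $n^{1/3+o(1)}$. It can be kept online if the loads vary slowly. It cannot be kept if only the round optima do.

\paragraph*{Related work}
Loss minimization by reconfiguration has mostly been treated with heuristics and mixed-integer programming, see, e.g.,~\cite{baran,ahmadi}, and~\cite{cavellucci} for uncertain loads. We use the quadratic loss model of the approximation literature. Reference~\cite{khodabakhsh} proved that the problem is strongly NP-hard. In~\cite{gupta}, the authors showed that a shortest-path tree is an $n$-approximation and obtained an $O(\sqrt n)$ ratio on grids with uniform resistances. They asked whether this ratio, or even a constant one, extends to planar graphs. Reference~\cite{ito} proved NP-hardness on grids and improved the constant ratio known for grids with uniform loads and resistances.

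The closest work is that of Wallisch, Benigni, Hartmann, and Kellerhals~\cite{wallisch}. They proved $n^{1-\epsilon}$-hardness when there are many sources with prescribed injections, i.e., loads of both signs. For a single source, which is our setting, they proved APX-hardness and gave an $O(\sqrt n)$-approximation for uniform resistances. To our knowledge, these are the best published bounds.

A flow supported on a tree is called confluent. Both of our algorithms use the confluent rounding theorem of~\cite{chen}. We add costs to it by comparing two capacity levels, in the spirit of the bicriteria bound of~\cite{roughgarden}. Our first lower bound amplifies an NP-hard routing gadget by repetition, as is done for disjoint paths and for unsplittable and confluent flows in~\cite{guruswami,azar,shepherd}. Demands of rapidly growing size are also used in~\cite{azar,shepherd}. Our second lower bound places a gadget on every pair of hubs, following the oblivious routing lower bounds in~\cite{hajiaghayi}. Our contributions are as follows.
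\begin{itemize}
\item We give an $O((n\kappa)^{1/3}\log^{4/3}n)$-approximation for arbitrary topologies and nonnegative loads (Theorem~\ref{thm:bra}). It rests on a linear relaxation that limits the flow intercepted by every set of buses at once. Applied to the previous round's loads, it has a dynamic regret that is linear in the load variation (Corollary~\ref{cor:online}).
\item We prove that the exponent of this factor is optimal over the whole range $1\le\kappa\le n^2$, both offline and online (Theorem~\ref{thm:hard} and Corollary~\ref{cor:hard}).
\item For uniform resistances, we show that a regret bound in terms of the round optimum variation requires an exponent of at least $1/2$ (Theorem~\ref{thm:vt}). A fixed tree attains the exponent $1/2$ against shallow optima and $2/3$ against all optima (Theorem~\ref{thm:lot}).
\end{itemize}

Section~\ref{sec:prelim} presents the model and the rounding tools. The two algorithms are analyzed in Sections~\ref{sec:backbone} and~\ref{sec:oblivious}, and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:appli} relates the model to AC losses, and Section~\ref{sec:conclu} concludes.

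\section{Preliminaries}
\label{sec:prelim}
This section defines the offline and online problems and gives two lemmas on confluent flows. All input data are rational.

\subsection{Network reconfiguration}
A network is a connected undirected graph with $n\ge2$ buses: a feeder $o$ and a set $\NN$ of other buses. Several feeders are handled by contracting them into $o$. Line $uv$ has resistance $r_{uv}\in[1,\kappa]$. Resistances are \emph{uniform} if $\kappa=1$. Bus $u\in\NN$ has load $d_u\ge0$, and we write $\dd(A)=\sum_{u\in A}d_u$.

Let $\SS$ be the set of spanning trees. For $S\in\SS$ and $u\in\NN$, let $P_S(u)\subseteq\NN$ be the set of buses on the path from $u$ to $o$, including $u$ and excluding $o$. The \emph{depth} of $S$ is $\max_u\card P_S(u)$. Let $S_v=\{u: v\in P_S(u)\}$ be the subtree of $v$. Let $r_S(v)$ be the resistance of the line from $v$ to its parent, and let $\ell_S(u)=\sum_{v\in P_S(u)}r_S(v)$. The loss of $S$ is
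\begin{equation}
f(S,\dd)=\sum_{v\in\NN}r_S(v)\,\dd(S_v)^2, \label{eq:loss}
\end{equation}
and the offline problem is to attain $f^\star(\dd)=\min_{S\in\SS}f(S,\dd)$.

For a fixed $S$, the loss is a positive definite quadratic form with nonnegative coefficients. Hence $\sqrt{f(S,\cdot)}$ is a norm and, for $\dd,\dd'\ge0$,
\begin{equation}
f(S,\dd+\dd')\ge f(S,\dd)+f(S,\dd'). \label{eq:super}
\end{equation}
Splitting $\dd$ into its components and using these two properties gives
\begin{equation}
\sum_u d_u^2\ell_S(u)\le f(S,\dd)\le\Big(\sum_u d_u\sqrt{\ell_S(u)}\Big)^2. \label{eq:sandwich}
\end{equation}
Let $\rho(u)$ be the least resistance of a path from $u$ to $o$. We fix a shortest-path tree $\Ssp$, so that $\ell_{\Ssp}=\rho$. By~\eqref{eq:sandwich} and the Cauchy--Schwarz inequality, as in~\cite{gupta},
\begin{equation}
\sum_u d_u^2\rho(u)\le f^\star(\dd)\le f(\Ssp,\dd)\le n\sum_u d_u^2\rho(u). \label{eq:spt}
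\end{equation}

\subsection{Online optimization}
In round $t=1,2,\ldots,T$, the operator selects $S_t\in\SS$ and then observes $\dd_t\in[0,1]^{\NN}$. The subscript $t$ always denotes a round, never a bus. Let $S_t^\star\in\argmin_{S\in\SS}f(S,\dd_t)$.

\begin{defn}[Dynamic $\alpha$-regret~\cite{llp}]
For $\alpha\ge1$,
\[
\Reg_\alpha(T)=\sum_{t=1}^T\big(f(S_t,\dd_t)-\alpha f(S_t^\star,\dd_t)\big).
\]
\end{defn}

We use two measures of change. With $\dd_0=0$, the \emph{load variation} and the \emph{round optimum variation}~\cite{llp} are
\begin{align*}
U_T&=\sum_{t=1}^T\|\dd_t-\dd_{t-1}\|_1^2,\\
V_T&=\sum_{t=2}^T\sqrt{\card(S_t^\star\ominus S_{t-1}^\star)},
\end{align*}
where $\ominus$ is the symmetric difference. Ties between round optima are broken so as to minimize $V_T$.

\begin{defn}\label{def:attain}
A factor $\alpha$ is attainable with respect to $U_T$ on a class of networks if there are a polynomial $p$, a constant $\delta>0$, and a possibly randomized online algorithm such that
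\[
\E\big[\Reg_\alpha(T)\big]\le p(n)\,(1+U_T)\,T^{1-\delta}
\]
for every load sequence fixed in advance. The algorithm must run in time polynomial in $T$ and the input size. Attainability with respect to $V_T$ is defined in the same way.
\end{defn}

This requirement is weak, which strengthens the lower bounds. It is met by bounds of order $1+V_T$ and of order $\sqrt T(1+V_T)$.

\subsection{Confluent flows}
We orient flows from the loads towards the feeder. Consider a digraph on at most $n$ nodes, with a set $K$ of sinks and loads on the other nodes. A \emph{flow} $x$ gives a weight $x_P\ge0$ to each simple directed path $P$ that ends at the first sink it meets. The paths starting at $u$ have total weight $d_u$. The \emph{throughput} $x(v)$ of $v\notin K$ is the total weight of the paths containing $v$. For arc costs $c$, the cost of the flow is $c(x)=\sum_Px_Pc(P)$. A flow is \emph{confluent} if it uses at most one arc out of each node. Linear programs over flows are solved in their usual arc formulation. We set $\Lambda=1+\lceil\ln n\rceil$.

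\begin{lem}[Chen et al.~\cite{chen}]\label{lem:chen}
Given a flow with all throughputs at most $C$, one can compute in polynomial time a confluent flow for the same loads that uses only arcs of the given flow and has all throughputs at most $\Lambda C$.
\end{lem}

The theorem in~\cite{chen} concerns a digraph with $k$ sinks. It turns a flow of congestion at most $1$ at every node, sinks included, into a confluent flow of congestion at most $1+\ln k$. To obtain Lemma~\ref{lem:chen}, apply it to the support of the flow, after replacing the arcs from each node $v$ into $K$ by one arc to a private sink. That sink receives at most $x(v)$, and there are at most $n$ such sinks.

We also need to control a linear cost.

\begin{lem}\label{lem:cost}
Let the arc costs be nonnegative. Suppose some flow has cost at most $\Gamma$ and all throughputs at most $C$. Then one can compute in polynomial time a confluent flow with cost at most $2\Gamma$ and all throughputs at most $2\Lambda C$.
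\end{lem}
\begin{pf}
Let $x$ be a minimum-cost flow subject to $x(v)\le2C$ for $v\notin K$. Let $\lambda_v\ge0$ be optimal multipliers of these constraints. Let $\pi_u$ be the distance from $u$ to $K$ when arc $(v,w)$ has length $\lambda_v+c_{vw}$, and let $\Pi=\sum_ud_u\pi_u$. By strong duality,
\[
0\le c(x)=\Pi-2C\sum_v\lambda_v .
\]
Measuring the paths of the assumed flow with the same lengths gives
\[
\Pi\le\Gamma+C\sum_v\lambda_v\le\Gamma+\Pi/2 .
\]
Thus $\Pi\le2\Gamma$. By complementary slackness, $x$ uses only shortest paths, so each of its arcs $(v,w)$ satisfies $\pi_v-\pi_w=\lambda_v+c_{vw}\ge c_{vw}$. Every path from $u$ to $K$ in the support of $x$ therefore costs at most $\pi_u$. It follows that every flow on this support costs at most $\Pi$. Applying Lemma~\ref{lem:chen} to $x$ completes the proof. $\hfill\qed$
\end{pf}

\section{Backbone-based approach}
\label{sec:backbone}
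We now present the main algorithm. On lines that carry at most $C$, the loss is at most $C$ times a linear cost, which Lemma~\ref{lem:cost} can handle. Larger flows are sent to the feeder on a small subtree of $\Ssp$, the \emph{backbone}. The difficulty is that a tree cannot contain crossing flows, so every flow that touches the backbone must join it. We therefore need a relaxation that limits the flow intercepted by a set of buses chosen after the relaxation is solved.

We take $\dd\ne0$. We also take $\kappa\le n^2$, because otherwise $\Ssp$ already has ratio $n\le(n\kappa)^{1/3}$.

\begin{assum}\label{ass:scale}
The loads are scaled so that $1/4\le f^\star(\dd)\le1$.
\end{assum}

This is without loss of generality. By~\eqref{eq:spt}, one of $O(\log n)$ known powers of two is a suitable scaling factor. We try each of them, skip those for which the program below is infeasible, and keep the best tree.

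Let $\omega=\lceil\sqrt{n\kappa}\rceil$. Define the set of \emph{labels}
\[
\Theta=\left\{2^i/\omega:\ i=0,1,\ldots,\lceil2\log_2\omega\rceil\right\},
\]
and let $J=\card\Theta=O(\log n)$. A label stands for the voltage drop seen by a load. We look for load vectors $\dd^\theta\ge0$ with $\sum_{\theta\in\Theta}\dd^\theta=\dd$, and for flows $x^\theta$ that send $\dd^\theta$ to $o$ using lines in either direction, such that
\begin{subequations}\label{eq:lp}
\begin{align}
\sum_{\theta}\frac{x^\theta(v)}{\theta}&\le\frac1{\rho(v)}\quad\text{for all }v\in\NN,\label{eq:lp_node}\\
\sum_\theta\theta\,\|\dd^\theta\|_1&\le3,\label{eq:lp_label}\\
\sum_\theta r(x^\theta)&\le\omega.\label{eq:lp_cost}
\end{align}
\end{subequations}
Here $r(x)$ is the cost of $x$ when the arc costs are the resistances. This is a linear program of polynomial size.

\begin{lem}\label{lem:feas}
Under Assumption~\ref{ass:scale}, \eqref{eq:lp} is feasible.
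\end{lem}
\begin{pf}
Let $S$ be an optimal tree and $y_v=\dd(S_v)$. By the Cauchy--Schwarz inequality,
\begin{equation}
\sum_vr_S(v)y_v\le\sqrt{n\kappa}\sqrt{f(S,\dd)}\le\omega. \label{eq:lin}
\end{equation}
Let $\phi(u)=\sum_{v\in P_S(u)}r_S(v)y_v$ be the voltage drop at $u$. Then $\sum_ud_u\phi(u)=f(S,\dd)\le1$. By~\eqref{eq:lin}, we have $\phi(u)\le\omega$ and $\|\dd\|_1\le\omega$.

Route $d_u$ along $S$ with the smallest label $\theta(u)\ge\phi(u)$. This label exists and is at most $2\phi(u)+1/\omega$, which gives~\eqref{eq:lp_label}. Constraint~\eqref{eq:lp_cost} is~\eqref{eq:lin}. Finally, let $u\in S_v$. Since $y$ is nondecreasing towards the feeder, $\theta(u)\ge\phi(u)\ge\phi(v)\ge y_v\rho(v)$. The paths through $v$ have total weight $y_v$, and~\eqref{eq:lp_node} follows. $\hfill\qed$
\end{pf}

Fix a solution of~\eqref{eq:lp}. Cancelling a directed cycle within one $x^\theta$ preserves feasibility, so we may assume that each $x^\theta$ has acyclic support. We decompose these flows into a polynomial-size list $\mathcal P$ of paths, where $P\in\mathcal P$ has weight $x_P$ and label $\theta_P$. The next lemma is the purpose of the labels.

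\begin{lem}\label{lem:intercept}
Assign each path of $\mathcal P$ to at most one bus of $\NN$ lying on it, in any way. Let $a_v$ be the total weight assigned to $v$. Then
\[
\sum_{v\in\NN}\rho(v)\,a_v^2\le3 .
\]
\end{lem}
\begin{pf}
Let $\mathcal P_v$ be the set of paths assigned to $v$. By the Cauchy--Schwarz inequality and~\eqref{eq:lp_node},
\[
a_v^2\le\sum_{P\in\mathcal P_v}\frac{x_P}{\theta_P}\sum_{P\in\mathcal P_v}x_P\theta_P\le\frac1{\rho(v)}\sum_{P\in\mathcal P_v}x_P\theta_P .
\]
The sets $\mathcal P_v$ are disjoint. We multiply by $\rho(v)$, sum over $v$, and apply~\eqref{eq:lp_label}. $\hfill\qed$
\end{pf}

Let $C$ be a power of two within a factor $2$ of $(J\Lambda\omega)^{-1/3}$. Given a set $K\ni o$ of sinks, we give each arc $(u,v)$ with $u\notin K$ the cost
\begin{equation}
c_{uv}=\frac{r_{uv}}{\omega}+\frac C6\left\lceil\sqrt{\rho(v)}\right\rceil\mathbb I_{v\in K}, \label{eq:cost}
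\end{equation}
where $\mathbb I$ is the indicator function and $\rho(o)=0$. The second term is the price of joining the backbone at $v$. The backbone rounding algorithm (\texttt{BRA}) is stated in Algorithm~\ref{alg:bra}.

\begin{algorithm}[tb]
\caption{Backbone rounding algorithm (\texttt{BRA})}
\label{alg:bra}
\begin{algorithmic}[1]
\STATE Solve~\eqref{eq:lp}, compute $\mathcal P$, and declare all paths open.
\FOR{$\theta\in\Theta$}
\FOR{$v\in\NN$ in a topological order of $x^\theta$, with the tail of each arc before its head}
\IF{the open paths of label $\theta$ through $v$ weigh more than $C$}
\STATE Mark $v$, assign these paths to $v$, and close them.
\ENDIF
\ENDFOR
\ENDFOR
\STATE Let $K$ be the union of $\{o\}$ and of $P_{\Ssp}(v)$ over all marked $v$.
\STATE Compute a confluent flow $x'$ by Lemma~\ref{lem:cost}, with sinks $K$, the loads outside $K$, costs~\eqref{eq:cost}, and throughput bound $JC$.
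\STATE Give each bus of $K\setminus\{o\}$ its parent in $\Ssp$. Give each $v\notin K$ with $x'(v)>0$ its successor in $x'$ as parent. Extend this tree to a spanning tree and return it.
\end{algorithmic}
\end{algorithm}

For the analysis, cut every path of $\mathcal P$ at its first bus in $K$. For $v\in K$, let $b_v$ be the weight of the paths cut at $v$, including those that start at $v$.

\begin{lem}\label{lem:backbone}
The cut paths have throughput at most $JC$ at every bus outside $K$, and
\begin{equation}
\sum_{v\in K}b_v\sqrt{\rho(v)}\le\frac3C. \label{eq:join}
\end{equation}
\end{lem}
\begin{pf}
Let $v\notin K$ and fix a label $\theta$. A path of label $\theta$ that still contains $v$ after being cut has no marked bus before $v$. Its buses after $v$ are scanned later than $v$. It was therefore open when $v$ was scanned. Because $v$ was not marked, such paths weigh at most $C$. Summing over the labels gives the first claim.

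The algorithm assigns each path at most once, and it assigns a weight larger than $C$ to each marked bus. Since all resistances are at least $1$, $\card P_{\Ssp}(v)\le\rho(v)$. Lemma~\ref{lem:intercept} then gives
\[
\card(K\setminus\{o\})\le\sum_{v\text{ marked}}\rho(v)\le\frac3{C^2}.
\]
We apply Lemma~\ref{lem:intercept} a second time, now assigning each path to its first bus in $K$ unless that bus is $o$. This gives $\sum_{v\in K}\rho(v)b_v^2\le3$. The Cauchy--Schwarz inequality over $K\setminus\{o\}$ yields~\eqref{eq:join}. $\hfill\qed$
\end{pf}

\begin{thm}\label{thm:bra}
For every network with resistances in $[1,\kappa]$ and every $\dd\ge0$, \texttt{BRA} computes in deterministic polynomial time a tree $S$ with $f(S,\dd)\le\beta f^\star(\dd)$, where
\[
\beta=O\big((n\kappa)^{1/3}\log^{4/3}n\big).
\]
\end{thm}
\begin{pf}
We work under Assumption~\ref{ass:scale}, so~\eqref{eq:lp} is feasible by Lemma~\ref{lem:feas}. The cut paths that start outside $K$ form a flow to $K$ with throughputs at most $JC$. Its cost is at most $2$. Indeed, the first term of~\eqref{eq:cost} contributes at most $1$ by~\eqref{eq:lp_cost}. The second contributes at most $1$ by~\eqref{eq:join}, because $\lceil\sqrt{\rho(v)}\rceil\le2\sqrt{\rho(v)}$.

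By Lemma~\ref{lem:cost}, $x'$ has cost at most $4$ and throughputs at most $2\Lambda JC$. Let $b'_v$ be the amount it delivers to $v\in K$. Each term of~\eqref{eq:cost} contributes at most $4$, so
\begin{equation}
r(x')\le4\omega,\qquad\sum_{v\in K}b'_v\sqrt{\rho(v)}\le\frac{24}C. \label{eq:rounded}
\end{equation}

The set $K$ is closed under taking parents in $\Ssp$, and $x'$ leads every loaded bus outside $K$ to $K$. The last step thus produces a tree, and the buses added in the extension have no load.

The line from $v\notin K$ to its parent carries $x'(v)$. These lines lose
\[
\sum_{v\notin K}r_S(v)x'(v)^2\le2\Lambda JC\,r(x')\le8\Lambda JC\omega .
\]
The backbone lines lose as much as $\Ssp$ does under the loads $d_v+b'_v$ placed on $K\setminus\{o\}$. We have $d_v\le b_v$. By~\eqref{eq:sandwich}, \eqref{eq:join}, and~\eqref{eq:rounded}, this loss is at most
\[
\Big(\sum_{v\in K\setminus\{o\}}(d_v+b'_v)\sqrt{\rho(v)}\Big)^2\le\Big(\frac{27}C\Big)^2 .
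\]
With our choice of $C$,
\[
f(S,\dd)\le8\Lambda JC\omega+\frac{729}{C^2}=O\big((\Lambda J\omega)^{2/3}\big).
\]
The result follows from $f^\star(\dd)\ge1/4$, $\Lambda J=O(\log^2n)$, and $\omega=O(\sqrt{n\kappa})$. $\hfill\qed$
\end{pf}

For uniform resistances, Theorem~\ref{thm:bra} lowers the exponent of~\cite{wallisch} from $1/2$ to $1/3$. It also improves polynomially on the shortest-path tree whenever $\kappa\le n^{2-\epsilon}$.

For real-time operation, we use the greedy update of~\cite{llp} and solve the previous round's problem.

\begin{cor}\label{cor:online}
Let $S_1$ be arbitrary and, for $t\ge2$, let $S_t$ be the output of \texttt{BRA} on $\dd_{t-1}$. Then
\[
\Reg_{2\beta}(T)\le8\beta n\kappa\,U_T .
\]
\end{cor}
\begin{pf}
Let $e_t=\sqrt{n\kappa}\,\|\dd_t-\dd_{t-1}\|_1$. By~\eqref{eq:loss}, $\sqrt{f(S,\dd_t-\dd_{t-1})}\le e_t$ for every tree $S$. The triangle inequality and Theorem~\ref{thm:bra} give
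\begin{align*}
\sqrt{f(S_t,\dd_t)}&\le\sqrt{f(S_t,\dd_{t-1})}+e_t\\
&\le\sqrt{\beta f(S_t^\star,\dd_{t-1})}+e_t\\
&\le\sqrt{\beta f(S_t^\star,\dd_t)}+2\sqrt\beta\,e_t .
\end{align*}
This also holds for $t=1$ because $\dd_0=0$. Squaring gives $f(S_t,\dd_t)\le2\beta f(S_t^\star,\dd_t)+8\beta e_t^2$, and we sum over $t$. $\hfill\qed$
\end{pf}

This bound compares the losses to the true round optima, and it depends on the horizon only through $U_T$.

\section{Load-oblivious approach}
\label{sec:oblivious}
Corollary~\ref{cor:online} gives little when the loads change abruptly. In this section, resistances are uniform, and we construct one tree that is used for all loads.

Fix a depth parameter $\Delta\ge1$ and let $\Delta'=\min\{\Delta,n^{1/3}\}$. Let $C$ now be a positive integer within a factor $2$ of $\sqrt{n/(\Delta'\Lambda)}$. Place a unit load at every bus, and let $x$ be a flow to $o$ that minimizes
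\begin{equation}
\sum_{v\in\NN}\Big(x(v)+\frac{x(v)^2}{2C}\Big). \label{eq:qp}
\end{equation}
This convex quadratic program can be solved exactly in polynomial time~\cite{kozlov}.

Let $\lambda_v=x(v)/C$. Let $\pi(u)$ be the distance from $u$ to $o$ when every arc leaving $v$ has length $1+\lambda_v$. By the optimality conditions of~\eqref{eq:qp}, $x$ uses only shortest paths. Each arc $(v,w)$ of $x$ thus satisfies
\begin{equation}
\pi(v)=1+\lambda_v+\pi(w). \label{eq:tight}
\end{equation}

For every $u$, divide the weights of the paths starting at $u$ by $\pi(u)$. This gives a flow for the loads $1/\pi(u)$. A path through $v$ starts at a bus $u$ with $\pi(u)\ge\pi(v)\ge\lambda_v$, so the new throughput of $v$ is at most $x(v)/\lambda_v=C$. We round this flow with Lemma~\ref{lem:chen}. All its loads are positive, so the result is a spanning tree $\So$, which we call the load-oblivious tree (\texttt{LOT}). By~\eqref{eq:tight} and Lemma~\ref{lem:chen}, for all $v\in\NN$,
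\begin{equation}
\ell_{\So}(v)\le\pi(v),\qquad\sum_{u\in\So_v}\frac1{\pi(u)}\le\Lambda C. \label{eq:lot}
\end{equation}

\begin{thm}\label{thm:lot}
Suppose the resistances are uniform. For every $\dd\ge0$ and every tree $S$ of depth at most $\Delta$,
\[
f(\So,\dd)\le O\big(\sqrt{n\Delta'}\log^{3/2}n\big)\,f(S,\dd).
\]
\end{thm}
\begin{pf}
For $h=1,2,4,\ldots$, let $B_h=\{u:h\le\pi(u)<2h\}$. Split $B_h$ into a \emph{long} part, where $\ell_S(u)\ge h/2$, and a \emph{short} part. Since $1\le\pi(u)\le n(n+1)$, there are $O(\log n)$ nonempty parts. Let $\zz$ be the restriction of $\dd$ to one of them. We will show that
\begin{equation}
f(\So,\zz)\le O\big(\sqrt{n\Delta'\Lambda}\big)f(S,\zz). \label{eq:part}
\end{equation}
This suffices. The triangle and Cauchy--Schwarz inequalities give $f(\So,\dd)\le O(\log n)\sum_{\zz}f(\So,\zz)$, and~\eqref{eq:super} gives $\sum_{\zz}f(S,\zz)\le f(S,\dd)$.

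By~\eqref{eq:lot}, each bus of $B_h$ lies in at most $2h$ subtrees $\So_v$, and each subtree contains at most $2h\Lambda C$ buses of $B_h$. Using~\eqref{eq:sandwich} for the first bound and the Cauchy--Schwarz inequality in each subtree for the second, we obtain
\begin{equation}
f(\So,\zz)\le\min\left\{2h\|\zz\|_1^2,\ 4h^2\Lambda C\|\zz\|_2^2\right\}. \label{eq:two}
\end{equation}

First, consider a long part. It is empty unless $h\le2\Delta$. By~\eqref{eq:sandwich}, $f(S,\zz)\ge h\|\zz\|_2^2/2$. Moreover,
\[
f(S,\zz)\ge\frac1n\Big(\sum_v\zz(S_v)\Big)^2\ge\frac{h^2\|\zz\|_1^2}{4n}.
\]
With~\eqref{eq:two}, this gives
\[
f(\So,\zz)\le8\min\{n/h,\ h\Lambda C\}\,f(S,\zz).
\]
If $h\le2\Delta'$, then $h\Lambda C=O(\sqrt{n\Delta'\Lambda})$. Otherwise $\Delta'=n^{1/3}$, and $n/h\le n^{2/3}=\sqrt{n\Delta'}$. In both cases~\eqref{eq:part} holds.

Second, consider a short part. Let $\bar\pi=\min\{\pi,h\}$ and, for $v\in\NN$,
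\[
\eta_v=\bar\pi(v)-\min_{w\text{ adjacent to }v}\bar\pi(w).
\]
The least value of $\pi$ at a neighbour of $v$ is $\pi(v)-1-\lambda_v$, so $0\le\eta_v\le1+\lambda_v$. Every arc $(v,w)$ satisfies $\bar\pi(v)-\bar\pi(w)\le\eta_v$, with equality on the arcs of $x$ by~\eqref{eq:tight}. Summing along the paths of $x$ gives
\[
\sum_v\eta_vx(v)=\sum_u\bar\pi(u)\le nh .
\]
Let $\mu_v=\max\{\eta_v-1,0\}$. Then $\mu_v\le\min\{\eta_v,\lambda_v\}$, and hence $\sum_v\mu_v^2\le\sum_v\eta_v\lambda_v\le nh/C$. For $u$ in the short part, $\bar\pi(u)=h$ and
\[
\sum_{v\in P_S(u)}\mu_v\ge\bar\pi(u)-\ell_S(u)\ge h/2 .
\]
We multiply by $z_u$ and sum over $u$ to get
\[
\frac h2\|\zz\|_1\le\sum_v\mu_v\,\zz(S_v)\le\sqrt{\frac{nh}C}\sqrt{f(S,\zz)} .
\]
By~\eqref{eq:two}, $f(\So,\zz)\le2h\|\zz\|_1^2\le(8n/C)f(S,\zz)$, which is~\eqref{eq:part}. $\hfill\qed$
\end{pf}

\begin{cor}\label{cor:lot}
Suppose the resistances are uniform and every round has an optimum of depth at most $\Delta$. Playing $\So$ in every round gives $\Reg_\alpha(T)\le0$ for some $\alpha=O(\sqrt{n\Delta'}\log^{3/2}n)$. With $\Delta=n$, this holds for all load sequences and $\alpha=O(n^{2/3}\log^{3/2}n)$.
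\end{cor}
\begin{pf}
We apply Theorem~\ref{thm:lot} in each round to an optimum of depth at most $\Delta$. $\hfill\qed$
\end{pf}

\section{Lower bounds}
\label{sec:lower}
We show that the exponent of \texttt{BRA} is optimal, and that the exponent of \texttt{LOT} is optimal against shallow optima.

\subsection{Offline problem and slowly varying loads}

\begin{thm}\label{thm:hard}
Let $\gamma\in[0,2]$ be rational and $\epsilon>0$. It is NP-hard to approximate $f^\star(\dd)$ within a factor $n^{(1+\gamma)/3-\epsilon}$ on planar networks with one feeder, integer resistances in $[1,n^\gamma]$, and integer loads in $[0,n]$.
\end{thm}
\begin{pf}
We build a long chain of gadgets with one large load at its far end. If a formula is unsatisfiable, the path of this load picks up a further load in every gadget it traverses. The loads and resistances are scaled so that leaving the chain is expensive at every point.

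\emph{Gadget.} We reduce from planar monotone rectilinear 3-SAT, which is NP-complete~\cite{deberg}. In this problem, the variables are disjoint boxes on a horizontal line. Each clause has at most three literals. They are either all positive, and the clause is a horizontal segment above the line, or all negative, and it is a segment below the line. Clauses are joined to their variables by vertical legs, and the given drawing has no crossings. By doubling legs, we assume that every clause has a left, a middle, and a right leg.

Place a \emph{junction} before the first variable, between consecutive variables, and after the last one. Replace each variable by two routes between its junctions, along the top and the bottom of its box. A route consists of one plain node followed by one piece for each leg that lands on its side, from left to right. Consecutive items are joined by an edge. The piece of a left or right leg is a single node. The piece of a middle leg is two \emph{diamonds} in series. A diamond is a $4$-cycle that is entered and left at opposite nodes. Of its other two nodes, the \emph{outer} one faces the clause and the \emph{inner} one faces the box. All these edges are called \emph{thick}.

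For each clause, add three \emph{conflict edges}:
\begin{enumerate}
\item from the left leg's node to the first outer node;
\item from the second outer node to the right leg's node;
\item between the two inner nodes.
\end{enumerate}
The first two follow the drawing of the clause, and the third lies in the box. We obtain a connected plane graph $H$.

A \emph{traversal} is a thick path from the first junction to the last. It selects one route per variable and one side of each diamond on these routes. It is \emph{clean} if it does not contain both ends of a conflict edge. Read the top route as false and the bottom route as true. A clause is then violated exactly when the routes of all three of its legs are selected. In that case, avoiding the first two conflicts forces both inner nodes, so the traversal is not clean.

Conversely, the conflicts of a satisfied clause can be avoided. If the middle leg's route is not selected, there is nothing to do. Otherwise, if the left leg's route is not selected, take the first outer node and the second inner node. The case of the right leg is symmetric. Hence a clean traversal exists if and only if the formula is satisfiable.

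\emph{Network.} Let $N=4^q$, with $q\ge1$ chosen below. Place $qN$ copies of $H$ from left to right, identifying the last junction of each copy with the first junction of the next. Group them into consecutive \emph{levels} $j=1,\ldots,q$ of $N$ copies each.

Put a new node in every face, and join it by \emph{thin} edges to all the nodes on the boundary of that face, except the junctions. The node of the outer face is the feeder $o$. Then replace each conflict edge by two thin edges meeting at a new node of degree two, called a \emph{terminal}. Each thin edge so far belongs to one copy and has the level of that copy. Lastly, join the rightmost junction to $o$ by a thin edge of level $q+1$. The resulting graph is planar. Let $g$ bound the number of nodes and the number of edges of one copy, with these additions.

Thick edges have resistance $1$, and thin edges of level $j$ have resistance $R_j=N^2/4^j$. The leftmost junction $s$ has load $N$. The terminals of level $j$ have load $2^j$. All other loads are zero.

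Let $k=\lfloor N^{3\gamma/(1+\gamma)}\rfloor$, so that $1\le k\le N^2$. Replace each thin edge of level $j$ by a path of $\lceil R_j/k\rceil$ lines, with integer resistances in $[1,k]$ that sum to $R_j$. We still call this path a thin edge. The number of buses is at most $(qN+1)g(1+N^2/k)\le4qgN^3/k$. After adding unloaded leaves if needed, we have
\begin{equation}
N^{3/(1+\gamma)}\le n\le8qg\,N^{3/(1+\gamma)}. \label{eq:size}
\end{equation}
In particular, $k\le n^\gamma$ and $N\le n$.

\emph{Satisfiable formulas.} Let $P$ be a clean traversal of a copy. We claim that every terminal of this copy is connected to $o$ by thin edges of the copy that avoid $P$.

Every edge of $H$ that is not an edge of $P$ has an end outside $P$. This holds for conflict edges because $P$ is clean, and for thick edges by construction. Such an end is not a junction, so it is joined to the face nodes on both sides of the edge. Because $P$ contains no cycle, any two faces of $H$ are linked by a sequence of faces in which consecutive ones share an edge not in $P$. All face nodes are therefore connected to $o$ outside $P$. Each terminal has a neighbour outside $P$, and this neighbour is joined to a face node. The claim follows.

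Route $s$ along a clean traversal of every copy and then through the edge of level $q+1$. In each copy, connect the terminals to $o$ by a tree of thin edges that avoids the traversal. Extend the result to a spanning tree. The path of $s$ loses at most $N^2(qNg+N/4)$. The thin edges of a copy of level $j$ lose at most $gR_j(g2^j)^2=g^3N^2$. Hence
\begin{equation}
f^\star(\dd)\le3qg^3N^3. \label{eq:yes}
\end{equation}

\emph{Unsatisfiable formulas.} Let $S$ be any spanning tree. The path from $s$ to $o$ in $S$ contains a thin edge. Let $j\in\{1,\ldots,q+1\}$ be the level of the first one. We claim that this edge carries at least $N2^{j-1}$.

For $j=1$, this is the load of $s$. For $j\ge2$, the path has already traversed all $N$ copies of level $j-1$ on thick edges. None of these traversals is clean, so each contains both neighbours of some terminal. The path of that terminal reaches one of these neighbours and then coincides with the path of $s$. This accounts for $N$ loads of size $2^{j-1}$. Therefore,
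\begin{equation}
f(S,\dd)\ge R_j\big(N2^{j-1}\big)^2=N^4/4. \label{eq:no}
\end{equation}

\emph{Gap.} The ratio between~\eqref{eq:no} and~\eqref{eq:yes} is $N/(12qg^3)$. By~\eqref{eq:size}, $n^{(1+\gamma)/3-\epsilon}\le8qgN^{1-\epsilon}$. We take the least $q$ with $N^\epsilon>96q^2g^4$. The ratio then exceeds $n^{(1+\gamma)/3-\epsilon}$. For a fixed $\epsilon$, $N$ is polynomial in $g$, which completes the proof. $\hfill\qed$
\end{pf}

For $\gamma=0$, Theorems~\ref{thm:bra} and~\ref{thm:hard} settle the planar question of~\cite{gupta} for uniform resistances: the optimal exponent is $1/3$, as it is on general graphs. The threshold carries over to the online problem.

\begin{cor}\label{cor:hard}
Let $\gamma\in[0,2]$ be rational and $0<\epsilon<1/3$. On networks with $\kappa\le n^\gamma$, a factor $O(n^{(1+\gamma)/3}\log^{4/3}n)$ is attainable with respect to $U_T$. The factor $\alpha=n^{(1+\gamma)/3-\epsilon}$ is not, unless $\mathrm{NP}=\mathrm{RP}$.
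\end{cor}
\begin{pf}
The first statement is Corollary~\ref{cor:online}. For the second, take the network of Theorem~\ref{thm:hard} with $N^\epsilon>384q^2g^4$, and divide its loads by $N$. Let $Y=3qg^3N$. If the formula is satisfiable, then $f^\star(\dd)\le Y$. Otherwise, every tree loses more than $4\alpha Y$.

Present these loads in every round to an algorithm that attains $\alpha$. Then $U_T\le n^2$, and a polynomial $T$ gives $p(n)(1+U_T)T^{-\delta}\le1$. Accept if some $S_t$ loses at most $4\alpha Y$. An unsatisfiable formula is never accepted. For a satisfiable one, the expected average loss is at most $\alpha Y+1\le2\alpha Y$. By Markov's inequality, it is accepted with probability at least $1/2$. $\hfill\qed$
\end{pf}

\subsection{Slowly varying optima}
We now replace $U_T$ by $V_T$.

\begin{thm}\label{thm:vt}
Let $0<\epsilon<1/2$. Unless $\mathrm{NP}=\mathrm{RP}$, the factor $\alpha=n^{1/2-\epsilon}$ is not attainable with respect to $V_T$ on networks with uniform resistances. This holds even if the regret bound is only required when one tree of depth three is optimal in every round.
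\end{thm}
\begin{pf}
We reduce from hypergraph $2$-colouring, which is NP-complete~\cite{lovasz}. The input is a set of $k$ elements and $m$ nonempty subsets, called hyperedges. The question is whether the elements can be coloured with two colours so that no hyperedge is monochromatic.

Join $N$ \emph{hubs} $1,\ldots,N$ to the feeder. For each pair $\{i,j\}$ of hubs, add a copy of the $k$ elements and join each of them to $i$ and to $j$. For this pair and each hyperedge $e$, add two terminals $z(e,i,j)$ and $z(e,j,i)$. Join both to the pair's copies of the elements of $e$. All resistances are $1$, and $n\le N^2(k+2m)$.

For each hyperedge $e$ and hub $i$, let $\dd^{e,i}$ place a unit load at the $N-1$ terminals $z(e,i,j)$, $j\ne i$. Every terminal is at distance $3$ from $o$, so $f^\star(\dd^{e,i})\ge3(N-1)$ by~\eqref{eq:spt}. Let $F(S)$ be the average of $f(S,\dd^{e,i})$ over the $mN$ pairs $(e,i)$.

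Suppose that a valid colouring exists. Attach every hub to $o$. For each pair $\{i,j\}$, attach one colour class to $i$ and the other to $j$. Attach each terminal $z(e,i,j)$ to an element of $e$ whose parent is $j$. Under $\dd^{e,i}$, the $N-1$ loads use disjoint paths of three lines. This tree has depth three and is optimal for every $\dd^{e,i}$.

Suppose that no valid colouring exists, and let $S$ be any tree. Fix a pair $\{i,j\}$. Colour each of its elements by the first hub on its path to $o$, which is $i$ or $j$. Some hyperedge $e$ is monochromatic, say with colour $i$. The path of $z(e,i,j)$ then passes through $i$. Let $w_{e,i}=\dd^{e,i}(S_i)$ be the load in the subtree of hub $i$. Each pair of hubs contributes at least $1$ to $\sum_{e,i}w_{e,i}$. By convexity,
\[
F(S)\ge\frac1{mN}\sum_{e,i}w_{e,i}^2\ge\Big(\frac{N-1}{2m}\Big)^2 .
\]
Since $\alpha\le N^{1-2\epsilon}\sqrt{k+2m}$, we can choose $N$ polynomial in $k$ and $m$ such that the right-hand side exceeds $8\alpha(N-1)$.

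Draw $\dd_1,\ldots,\dd_T$ independently and uniformly among the $\dd^{e,i}$, with $T$ polynomial and $p(n)T^{-\delta}\le1$. Run the online algorithm, and accept if $F(S_t)\le8\alpha(N-1)$ for some $t$. This never happens if no valid colouring exists. If one exists, then $V_T=0$ for every draw. The tree $S_t$ is independent of $\dd_t$, so $\E[f(S_t,\dd_t)]=\E[F(S_t)]$. Definition~\ref{def:attain} gives
\[
\E\Big[\frac1T\sum_{t=1}^TF(S_t)\Big]\le3\alpha(N-1)+1\le4\alpha(N-1).
\]
By Markov's inequality, we accept with probability at least $1/2$. $\hfill\qed$
\end{pf}

Thus, for uniform resistances, the offline factor $n^{1/3+o(1)}$ cannot be kept online with a regret bound in terms of $V_T$. By Corollary~\ref{cor:lot}, the correct exponent is $1/2$ when the round optima have depth at most $\Delta$, for $3\le\Delta\le n^{o(1)}$. The comparator in the proof is a fixed tree, so the lower bound also applies to the static $\alpha$-regret.

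The loss is linear in $\dd\dd^\top$, but Theorem~\ref{thm:vt} does not conflict with the offline-to-online conversion of~\cite{kkl}. That conversion calls the approximation algorithm on general linear objectives, whereas \texttt{BRA} handles only those of rank one.

\section{Application to electric power systems}
\label{sec:appli}
We relate~\eqref{eq:loss} to the active power losses considered in~\cite{llp}. Let bus $u$ have complex power demand $s_u$, and let $d_u=|s_u|$. Consider a tree $S$ without shunt elements, at an AC operating point. Suppose that all voltage magnitudes lie in $[\underline v,\overline v]$ and that all load currents are within an angle $\psi<\pi/2$ of a common direction.

The load current of bus $u$ then has magnitude between $d_u/\overline v$ and $d_u/\underline v$. The current on a line is the sum of the load currents in its subtree. Projecting this sum on the common direction bounds its magnitude from below, and the triangle inequality bounds it from above. The active power losses $f^{\textup{AC}}(S)$ thus satisfy
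\[
\frac{\cos^2\psi}{\overline v^2}f(S,\dd)\le f^{\textup{AC}}(S)\le\frac1{\underline v^2}f(S,\dd).
\]
Theorems~\ref{thm:bra} and~\ref{thm:lot} therefore hold for AC losses, with an additional factor $(\overline v/(\underline v\cos\psi))^2$, whenever both the computed tree and the comparator operate under these conditions. Our algorithms do not enforce voltage or thermal limits.

Theorem~\ref{thm:hard} also limits the surrogate-based approach. A $\beta$-approximation function in the sense of~\cite{jegelka,llp} that can be constructed in polynomial time yields a $\beta$-approximation algorithm. Unless $\mathrm P=\mathrm{NP}$, no such surrogate of~\eqref{eq:loss} has $\beta\le n^{1/3-\epsilon}$ on all planar networks with identical lines. A better guarantee for a spanning tree heuristic must rely on further properties of the network or of the loads.

\section{Conclusion}
\label{sec:conclu}
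We have determined the approximation exponent of minimum-loss reconfiguration as a function of the resistance ratio. For $\kappa=n^\gamma\le n^2$, it equals $(1+\gamma)/3$, both offline and in real time with slowly varying loads, and \texttt{BRA} attains it. For uniform resistances, a regret bound in terms of the round optimum variation requires the larger exponent $1/2$, which \texttt{LOT} attains against shallow optima.

We have not determined the exponent with respect to $V_T$ when the round optima may be deep. For uniform resistances, our results place it between $1/2$ and $2/3$. Guarantees that also enforce voltage and thermal limits remain open as well.

\end{document}
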